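\documentclass[12pt,reqno,a4paper]{amsart}
\usepackage{amsmath,amssymb}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem*{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\cE}{\mathcal E}
\newcommand{\cP}{\mathcal P}
\newcommand{\cD}{\mathcal D}
\newcommand{\fa}{\mathfrak a}
\newcommand{\ind}{\mathbf 1}
\newcommand{\vep}{\varepsilon}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title[Equi-Energy sampling, cluster moves and tempering]{Equi-Energy sampling with full memory is never much slower than Swendsen--Wang dynamics or tempering on ferromagnetic Potts models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Ebbers and L\"owe showed that Equi-Energy Sampling (EES) is slow on the mean-field Potts model near the critical temperature, even when its memory is full. The Swendsen--Wang dynamics and tempering fail on the same model. We show that a general inequality lies behind this. For every ferromagnetic Potts model, the spectral gap of EES with full memory and bands of sufficient constant width agrees, up to polynomial factors, with a number that is read off the energy histogram. The same number bounds the gaps of the Swendsen--Wang dynamics and of simulated and parallel tempering, even with cluster updates. It follows that EES with full memory mixes rapidly for the Ising model on every graph. We also obtain the exact exponential rate of the Swendsen--Wang dynamics on the mean-field Potts model. Finally, for $q\ge3$ colors it is NP-hard to simulate a full memory.
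\end{abstract}

\subjclass[2020]{60J10, 60K35, 82B20, 68Q17}
\keywords{Equi-Energy Algorithm, Potts model, Swendsen--Wang dynamics, tempering, spectral gap, random contraction}

\maketitle

\section{Introduction}

Markov Chain Monte Carlo methods are the standard way to sample from a Gibbs measure with exponentially many states. The simplest of them, the Metropolis chain, changes one spin at a time, and in the presence of a phase transition it may need exponential time. Several remedies add a different kind of move. The Swendsen--Wang dynamics recolors whole clusters. Tempering visits higher temperatures. Equi-Energy Sampling (EES) jumps to a configuration of about the same energy, which it takes from a memory of configurations recorded earlier.

\citet{EL} studied EES in the most favorable situation, where the memory is full. They proved that it is still exponentially slow on the mean-field Potts model with three colors at inverse temperatures $4\log2<\beta<3$. The other two remedies fail on this model as well. For the Swendsen--Wang dynamics the interval of slow mixing even ends at the same point $\beta=3$, although the two algorithms seem to have nothing in common. This suggests two questions.
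\begin{enumerate}
\item Is the agreement peculiar to the complete graph, or does a failure of EES with full memory always force the other algorithms to fail?
\item How strong an assumption is a full memory? Could its jumps be produced efficiently without storing it?
\end{enumerate}

We introduce the models in Section 2 and the algorithms in Section 3. In Section 4 we answer the first question. On every weighted graph, for every number of colors and at every fixed temperature, EES with full memory is at least as fast as the other algorithms, up to a polynomial factor (Theorem \ref{main}). The key fact is that the Swendsen--Wang dynamics crosses any given energy level at most polynomially more often than the Metropolis chain does. We prove this with a supermartingale for the random contraction of the graph, whose drift is controlled by a logarithmic Sobolev inequality.

The comparison is useful in both directions. It shows that with two colors the slow mixing of Ebbers and L\"owe occurs on no graph (Corollary \ref{ising}). In Section 5 it gives the exact exponential rate of the Swendsen--Wang dynamics on the mean-field Potts model (Theorem \ref{meanfield}). In Section 6 we answer the second question for $q\ge3$ colors, where drawing from a full memory turns out to be NP-hard (Theorem \ref{hard}).

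\section{The ferromagnetic Potts model}

Let $q,N\ge2$ and $\Omega=\{1,\dots,q\}^N$. Every pair $e=\{i,j\}$ of distinct sites carries a coupling $J_e\ge0$, and not all couplings vanish. Write $\delta_e(\sigma)=\ind\{\sigma_i=\sigma_j\}$. With the sign convention of \citet{EL}, the energy and the Gibbs measure at inverse temperature $\beta\ge0$ are
\[
H(\sigma)=\sum_eJ_e\delta_e(\sigma),\qquad \pi_\beta(\sigma)=\frac{e^{\beta H(\sigma)}}{Z_\beta}.
\]
We fix the unit of energy by assuming that
\begin{equation}\label{norm}
\sum_{e\ni i}J_e\le1\qquad\text{for every site } i.
\end{equation}
Then $0\le H\le N/2$, and changing one spin changes $H$ by at most $1$. The Potts model on a graph of maximal degree $\Delta$ is obtained by putting $J_e=1/\Delta$ on its edges. The case $q=2$ is the Ising model.

The mean-field model has $J_e=1/N$ for all pairs. If $m_N(\sigma)$ is the vector of color frequencies, then $H=\frac N2|m_N|^2-\frac12$, where $|\cdot|$ is the Euclidean norm. For a probability vector $c=(c_1,\dots,c_q)$ put
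\[
\eta(c)=-\sum_sc_s\log c_s,\qquad f(c)=\frac\beta2|c|^2+\eta(c).
\]
For every possible value $c$ of $m_N$ we have the standard bounds
\begin{equation}\label{types}
(N+1)^{-q}e^{N\eta(c)}\le|\{\sigma:m_N(\sigma)=c\}|\le e^{N\eta(c)}.
\end{equation}
We will need the line segment
\[
\fa(x)=\Big(x,\frac{1-x}{q-1},\dots,\frac{1-x}{q-1}\Big),\qquad \frac1q\le x\le1.
\]
For $q\ge3$ the model has a first order transition at $\beta_c=\frac{2(q-1)}{q-2}\log(q-1)<q$. At $\beta=\beta_c$ the global maximizers of $f$ are $\fa_0=\fa(1/q)$ and the permutations of $\fa_1=\fa(1-1/q)$, see \citet{EW}.

We return to general couplings. For $\min H<h\le\max H$ let
\[
A_h=\{\sigma:H(\sigma)\ge h\},\qquad F_\beta(h)=\frac{|A_h|\,e^{\beta h}}{Z_\beta}.
\]
Thus $F_\beta(h)$ is the weight that $A_h$ would have if all its elements had energy exactly $h$. It plays the role of the height of the energy histogram at $h$. Our results are stated in terms of
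\begin{equation}\label{Lambda}
\Lambda_\beta=\min\Big\{1,\ \inf_h\frac{F_\beta(h)}{\pi_\beta(A_h)\,\pi_\beta(A_h^c)}\Big\}.
\end{equation}
This number is small when the histogram has a deep valley. It depends only on $\beta$ and on the number of configurations at each energy.

\section{Equi-Energy Sampling, cluster moves and tempering}

EES was introduced by \citet{KZW}. \citet{HK} applied it to the Ising model and asked for its speed of convergence. Lower bounds on the mixing time are due to \citet{SW10} for the adaptive algorithm, and to \citet{EL} for a full memory. Parallel and simulated tempering go back to \citet{Geyer} and \citet{MP}. \citet{BR} proved that they are slow on the mean-field Potts model. \citet{WSH} gave general criteria for this, which take the conductance of the chains at the individual temperatures as an input.

The cluster algorithm of \citet{SwW} mixes rapidly for the Ising model on every graph \citep{GuoJ}. For $q\ge3$ it can be slow. On the complete graph this was discovered by \citet{GJ}. The interval of slow mixing was identified by \citet{BS} and \citet{GSV}, and \citet{GLP} improved the lower bound in this interval to $e^{cN}$ with an unspecified $c>0$. Slow mixing is also known on tori \citep{BCT} and on random regular graphs \citep{CGG}. Each of these proofs analyzes the clusters on the graph at hand. The general bound of \citet{LS} uses only the energy, through its variance, but it is never more than polynomial. We know of no earlier result that turns a valley of the energy histogram into a bottleneck for cluster moves on arbitrary graphs.

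We now define the chains. For a transition matrix $P$ that is reversible with respect to $\pi$, let $\cE_P(u)=\langle u,(I-P)u\rangle_\pi$. The spectral gap $\Gamma(P)$ is the minimum of $\cE_P(u)/\Var_\pi(u)$. In particular
\begin{equation}\label{cut}
\Gamma(P)\le\frac{\cE_P(\ind_A)}{\pi(A)\pi(A^c)},\qquad \cE_P(\ind_A)=\sum_{x\in A,\,y\notin A}\pi(x)P(x,y).
\end{equation}

The Metropolis chain $T_\beta$ proposes each configuration $\tau$ at Hamming distance one from $\sigma$ with probability $1/(2(q-1)N)$, and accepts it with probability $\min\{1,e^{\beta(H(\tau)-H(\sigma))}\}$. It is lazy, so its spectrum lies in $[0,1]$.

For EES we fix a width $w>0$ and divide $\Omega$ into the bands
\[
B_l=\{\sigma:lw\le H(\sigma)<(l+1)w\}.
\]
Let $B(\sigma)$ be the band of $\sigma$, and fix $0\le\beta'\le\beta$. The equi-energy jump $Q$ proposes $\tau$ with law $\pi_{\beta'}(\,\cdot\mid B(\sigma))$ and accepts it with probability $\min\{1,e^{(\beta-\beta')(H(\tau)-H(\sigma))}\}$. It is reversible with respect to $\pi_\beta$. \emph{EES with full memory} is the chain
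\[
R_\beta=Q\,T_\beta\,Q.
\]
If the memory stores configurations with their multiplicities, as in \citet{KZW}, then $\beta'$ is the preceding inverse temperature of the ladder. If it lists every configuration once, as in \citet{EL}, then the proposal is uniform on the band, and reversibility requires the acceptance probability with $\beta'=0$. Our results cover both cases. Ebbers and L\"owe run $M+1$ temperatures together. With a full memory the coldest coordinate is a Markov chain by itself, in which each of the three moves is carried out with probability $1/(M+1)$. This only divides our lower bounds on the gap by $M+1$.

The Swendsen--Wang chain $S_\beta$ keeps each pair $e$ with $\delta_e(\sigma)=1$ independently with probability $1-e^{-\beta J_e}$. It then gives independent uniform colors to the connected components of the kept pairs. We use the following form of the coupling of \citet{ES}. Let every pair $e$ have an independent exponential clock of rate $J_e$. Let $\cP_t$ be the partition of the sites into the components of the pairs that have rung by time $t$. For a partition $\cP$, let $\Omega_\cP$ be the set of configurations that are constant on its blocks. With $W=\sum_eJ_e$ and $X=W-H$ we have
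\begin{equation}\label{survive}
\mathbb P(\sigma\in\Omega_{\cP_t})=e^{-tX(\sigma)}.
\end{equation}
Conditionally on $\sigma\in\Omega_{\cP_\beta}$, the pairs that have rung by time $\beta$ are distributed as the kept pairs. Hence
\begin{equation}\label{ES}
\pi_\beta(\sigma)S_\beta(\sigma,\tau)=\frac{e^{\beta W}}{Z_\beta}\,\mathbb E\bigg[\frac{\ind\{\sigma,\tau\in\Omega_{\cP_\beta}\}}{|\Omega_{\cP_\beta}|}\bigg].
\end{equation}

Finally, take any ladder $0\le\beta_0<\dots<\beta_M=\beta$, and let $U_i$ be any convex combination of $T_{\beta_i}$ and $S_{\beta_i}$. Parallel tempering $P_{\rm par}$ is reversible with respect to $\prod_i\pi_{\beta_i}$ on $\Omega^{M+1}$. With probability $\frac12$ it applies $U_i$ to a uniformly chosen coordinate $i$, and otherwise it attempts to exchange two coordinates. Simulated tempering $P_{\rm sim}$ is reversible with respect to $\pi_{\beta_i}(\sigma)/(M+1)$ on the pairs $(\sigma,i)$. With probability $\frac12$ it applies $U_i$ to $\sigma$, and otherwise it attempts to change $i$. The rules for these attempts will not matter.

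\section{Energy barriers stop all of these algorithms}

Put $a=4$ if $q=2$, and $a=\frac{2q}{q-2}\log(q-1)$ if $q\ge3$. Our main result is the following.

\begin{theorem}\label{main}
Let $q\ge2$ and $\beta\ge0$, and let the couplings satisfy \eqref{norm}.
\begin{enumerate}
\item For $w\ge1$,
\[
\frac{e^{-\beta(w+1)}}{24N^2}\,\Lambda_\beta\le\Gamma(R_\beta)\le e^{\beta(2w+1)}\Lambda_\beta .
\]
The upper bound holds for all $w>0$.
\item For every ladder that ends at $\beta$,
\[
\max\Big\{\Gamma(S_\beta),\ \Gamma(P_{\rm par}),\ \frac{\Gamma(P_{\rm sim})}{M+1}\Big\}\le(2N)^a\Lambda_\beta .
\]
\end{enumerate}
In particular, for $w\ge1$ the gap $\Gamma(R_\beta)$ is at least $\frac16e^{-\beta(w+1)}(2N)^{-a-2}$ times the maximum in {\rm(2)}.
\end{theorem}

Part (1) is a decomposition into bands. The real difficulty lies in part (2). One cluster move can change the energy by an unbounded amount, so it might leap over a narrow valley without landing in it. The next proposition rules this out.

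\begin{proposition}\label{key}
For all couplings $J_e\ge0$, all $\beta\ge0$ and all $\min H<h\le\max H$,
\[
\cE_{S_\beta}(\ind_{A_h})\le(2N)^aF_\beta(h).
\]
\end{proposition}

To prove it we let the clusters grow gradually and follow the fraction of $\Omega_{\cP_t}$ that lies in $A_h$. The process $\cP_t$ is the random contraction used by \citet{KS} to count small cuts. If $A_h$ consists of the constant configurations only, the proposition reduces, with a worse exponent, to the bound of \citet{LP} on the probability that a random subgraph is disconnected. A related continuous-time view of the Swendsen--Wang dynamics is taken by \citet{Chen}.

Fix $h$, and write $A=A_h$ and $k=W-h\ge0$, so that $A=\{X\le k\}$. For a partition $\cP$ let $\mu$ be the uniform distribution on $\Omega_\cP$. Under $\mu$ the colors of the blocks are independent. Put
\[
p=p(\cP)=\mu(A),\qquad \Psi=\log(1/p).
\]
The constant configurations lie in $A$, so $p\ge q^{-N}$. Let $E(\cP)$ be the set of pairs that join different blocks, and define
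\[
W_\cP=\sum_{e\in E(\cP)}J_e,\qquad Y=\sum_{e\in E(\cP)}J_e\Big(\delta_e-\frac1q\Big),\qquad y=\frac{q-1}qW_\cP-k .
\]
On $\Omega_\cP$ we have $X=\frac{q-1}qW_\cP-Y$, and therefore $A\cap\Omega_\cP=\{Y\ge y\}$. We first show that if this event is rare, then $Y$ does not overshoot $y$ by much.

\begin{lemma}\label{overshoot}
If $\Psi>a$, then $(1-a/\Psi)\,\mu(Y\mid A)\le y$.
\end{lemma}

\begin{proof}
For a block $C$, let $\mu_C$ denote averaging over the color of $C$, and put
\[
D(u,v)=\sum_C\mu\big((u-\mu_Cu)(v-\mu_Cv)\big).
\]
The uniform distribution on $q$ points satisfies the logarithmic Sobolev inequality $\operatorname{Ent}(u^2)\le\frac a2\Var(u)$, see \citet[Theorem A.1]{DSC}. By tensorization, $\operatorname{Ent}_\mu(u^2)\le\frac a2D(u,u)$. By Jensen's inequality, $\operatorname{Ent}_\mu(u^2)\ge\mu(u^2)\log(1/\mu(u\ne0))$.

Take $u=(Y-z)_+$ with $\mu(Y>z)>0$. This is a nondecreasing $1$-Lipschitz function of $Y$, so $D(u,u)\le D(u,Y)$. Each term $\delta_e-1/q$ of $Y$ depends on two blocks and vanishes when either of them is averaged. Thus $\sum_C(Y-\mu_CY)=2Y$ and $D(u,Y)=2\mu(uY)$. Altogether
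\begin{equation}\label{FK}
\mu(u^2)\log\frac1{\mu(Y>z)}\le a\,\mu(uY)=a\,\mu(u^2)+az\,\mu(u).
\end{equation}
With $z=0$ this gives $\mu(Y>0)\ge e^{-a}$, unless $Y\equiv0$. In both cases $\mu(Y\ge0)\ge e^{-a}$, so the assumption $\Psi>a$ forces $y>0$.

Let $s=\mu(Y-y\mid A)$. The claim is equivalent to $(\Psi-a)s\le ay$, which is clear if $s=0$. Otherwise \eqref{FK} with $z=y$ gives $(\Psi-a)\mu(u^2)\le ay\,\mu(u)$. The Cauchy--Schwarz inequality gives $\mu(u^2)\ge\mu(u)^2/p=s\,\mu(u)$, and the claim follows.
\end{proof}

The lemma tells us which function of $p$ to follow. Define
\[
g(p)=\begin{cases}p\,(e\Psi/a)^a&\text{if }0<p\le e^{-a},\\ 1&\text{if }e^{-a}\le p\le1.\end{cases}
\]
For $\Psi\ge a$ we have $g'(p)=(e/a)^a\Psi^{a-1}(\Psi-a)$. Hence $g$ is concave, and $pg'(p)=(1-a/\Psi)g(p)$ in this range. Since $a\ge2\log q$, we also have
\begin{equation}\label{gbound}
p\le g(p)\le(2N)^ap\qquad\text{for }q^{-N}\le p\le1.
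\end{equation}
Put $V(\cP)=|\Omega_\cP|\,g(p(\cP))$. For $e\in E(\cP)$, let $\cP^e$ arise from $\cP$ by merging the two blocks that $e$ joins.

\begin{lemma}\label{drift}
If $p(\cP)<e^{-a}$, then
\[
\sum_{e\in E(\cP)}J_e\big(V(\cP^e)-V(\cP)\big)\le-k\,V(\cP).
\]
\end{lemma}

\begin{proof}
We have $|\Omega_{\cP^e}|=|\Omega_\cP|/q$ and $p(\cP^e)=q\,\mu(\ind_A\delta_e)$. Summing over $e\in E(\cP)$ gives
\[
\sum_eJ_e\big(p(\cP^e)-p\big)=q\,\mu(\ind_AY)=qp\,\mu(Y\mid A).
\]
By the concavity of $g$ and Lemma \ref{overshoot},
\begin{align*}
\sum_eJ_e\,g(p(\cP^e))&\le W_\cP\,g(p)+qp\,g'(p)\,\mu(Y\mid A)\\
&\le g(p)(W_\cP+qy)=q\,g(p)(W_\cP-k).
\end{align*}
Multiply by $|\Omega_\cP|/q$ and subtract $W_\cP V(\cP)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{key}]
Summing \eqref{ES} over $\sigma\in A$ and $\tau\notin A$, we get
\[
\cE_{S_\beta}(\ind_A)=\frac{e^{\beta W}}{Z_\beta}\,\mathbb E[\xi],\qquad \xi=|\Omega_{\cP_\beta}|\;p(\cP_\beta)\big(1-p(\cP_\beta)\big).
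\]
Let $\theta$ be the minimum of $\beta$ and the first time $t$ at which $p(\cP_t)\ge e^{-a}$. The Markov process $\cP_t$ jumps from $\cP$ to $\cP^e$ at rate $J_e$. By Lemma \ref{drift}, $e^{k(t\wedge\theta)}V(\cP_{t\wedge\theta})$ is a supermartingale. We claim that
\begin{equation}\label{after}
\mathbb E[\xi\mid\theta,\cP_\theta]\le e^{-k(\beta-\theta)}V(\cP_\theta).
\end{equation}
If $\theta=\beta$, this follows from $p\le g(p)$. If $\theta<\beta$, then $V(\cP_\theta)=|\Omega_{\cP_\theta}|$, and we use $\xi\le|\Omega_{\cP_\beta}\setminus A|$. By the strong Markov property and \eqref{survive}, each $\sigma\in\Omega_{\cP_\theta}\setminus A$ lies in $\Omega_{\cP_\beta}$ with conditional probability $e^{-(\beta-\theta)X(\sigma)}\le e^{-(\beta-\theta)k}$. This proves \eqref{after}.

Optional stopping and \eqref{gbound} now give
\[
\mathbb E[\xi]\le e^{-\beta k}V(\cP_0)\le(2N)^ae^{-\beta k}|A|.
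\]
Since $W-k=h$, this is the assertion.
\end{proof}

Next we estimate the corresponding flow for the Metropolis chain.

\begin{lemma}\label{metro}
For $\min H<h\le\max H$,
\[
\frac{e^{-\beta}}{4N}\min\{F_\beta(h),\pi_\beta(A_h^c)\}\le\cE_{T_\beta}(\ind_{A_h})\le F_\beta(h).
\]
\end{lemma}

\begin{proof}
A pair of neighbors $\sigma\in A_h$, $\tau\notin A_h$ contributes $\pi_\beta(\tau)/(2(q-1)N)$ to the flow, and $h-1\le H(\tau)<h$. There are at most $(q-1)N|A_h|$ such pairs, which gives the upper bound. The Laplacian of the Hamming graph has smallest positive eigenvalue $q$. So there are at least
\[
q\,|A_h||A_h^c|/|\Omega|\ge\frac q2\min\{|A_h|,|A_h^c|\}
\]
such pairs. The lower bound follows, because $|A_h^c|e^{\beta h}/Z_\beta\ge\pi_\beta(A_h^c)$.
\end{proof}

The last ingredient describes the effect of the jumps. Norms refer to $\pi_\beta$, and $\hat u$ is the conditional expectation of $u$ given the band.

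\begin{lemma}\label{jumps}
For all $w>0$ the spectrum of $R_\beta$ lies in $[0,1]$, and for all $u$,
\[
\|u-\hat u\|^2\le e^{\beta w}\cE_Q(u),\qquad \cE_Q(u)+\cE_{T_\beta}(u)\le3\,\cE_{R_\beta}(u).
\]
\end{lemma}

\begin{proof}
On a band $B$ put $r=\pi_\beta(\,\cdot\mid B)/\pi_{\beta'}(\,\cdot\mid B)$, so that $r\le e^{\beta w}$. The probability that $\tau$ is proposed from $\sigma$ and accepted equals
\[
\pi_\beta(\tau\mid B)\min\{1/r(\sigma),1/r(\tau)\}\ge e^{-\beta w}\pi_\beta(\tau\mid B).
\]
This gives the first inequality. The kernel $\min\{1/r(\sigma),1/r(\tau)\}$ is positive semidefinite, and rejections only add to the diagonal. So $Q$, like $T_\beta$ and $R_\beta$, has its spectrum in $[0,1]$. Consequently
\begin{align*}
\cE_{R_\beta}(u)&=\|u\|^2-\|Qu\|^2+\cE_{T_\beta}(Qu)\ge\cE_Q(u)+\cE_{T_\beta}(Qu),\\
\cE_{T_\beta}(u)&\le2\cE_{T_\beta}(Qu)+2\|u-Qu\|^2\le2\cE_{T_\beta}(Qu)+2\cE_Q(u).
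\end{align*}
Together these give the second inequality.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
All upper bounds are trivial if $\Lambda_\beta=1$. For them it therefore suffices to treat one level $h$ at a time.

(1) One step of $R_\beta$ changes $H$ by at most $2w+1$. Hence
\[
\cE_{R_\beta}(\ind_{A_h})\le\pi_\beta(h\le H<h+2w+1)\le e^{\beta(2w+1)}F_\beta(h),
\]
and the upper bound follows from \eqref{cut}.

Now let $w\ge1$. A Metropolis step stays in its band or moves to an adjacent one. So the nonempty bands are consecutive, and there are at most $N/2$ boundaries $lw$ between them. Put $\gamma=e^{-\beta}\Lambda_\beta/(4N)$. By Lemma \ref{metro}, at each of these boundaries
\[
\cE_{T_\beta}(\ind_{A_{lw}})\ge\gamma\,\pi_\beta(A_{lw})\,\pi_\beta(A_{lw}^c).
\]
Let $u_l$ be the value of $\hat u$ on $B_l$. By the Cauchy--Schwarz inequality,
\begin{align*}
\Var(\hat u)&=\sum_{i<j}\pi_\beta(B_i)\pi_\beta(B_j)(u_j-u_i)^2\\
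&\le\frac N2\sum_l\pi_\beta(A_{lw})\pi_\beta(A_{lw}^c)(u_l-u_{l-1})^2\le\frac N{2\gamma}\,\cE_{T_\beta}(\hat u).
\end{align*}
Moreover $\cE_{T_\beta}(\hat u)\le2\cE_{T_\beta}(u)+2\|u-\hat u\|^2$. With Lemma \ref{jumps} we obtain
\[
\Var(u)=\|u-\hat u\|^2+\Var(\hat u)\le\frac{2N}\gamma e^{\beta w}\big(\cE_Q(u)+\cE_{T_\beta}(u)\big)\le\frac{6N}\gamma e^{\beta w}\cE_{R_\beta}(u).
\]
This is the lower bound.

(2) For $S_\beta$ combine \eqref{cut} with Proposition \ref{key}. For tempering we cut along one energy level at all temperatures at once, in the spirit of \citet{BR} and \citet{WSH}. The ratio
\[
\frac{F_\beta(h)}{\pi_\beta(A_h^c)}=\frac{|A_h|}{\sum_{\tau\notin A_h}e^{-\beta(h-H(\tau))}}
\]
is nondecreasing in $\beta$. By Proposition \ref{key} and Lemma \ref{metro}, for every $i$,
\begin{equation}\label{escape}
\frac{\cE_{U_i}(\ind_{A_h})}{\pi_{\beta_i}(A_h^c)}\le(2N)^a\frac{F_\beta(h)}{\pi_\beta(A_h^c)}.
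\end{equation}
For $P_{\rm par}$ consider the set $(A_h^c)^{M+1}$, and for $P_{\rm sim}$ the set $A_h^c\times\{0,\dots,M\}$. Exchanges and changes of temperature do not leave these sets. So the flow out of either set, divided by its stationary probability, is at most the right side of \eqref{escape}. Their complements have probability at least $\pi_\beta(A_h)$ and $\pi_\beta(A_h)/(M+1)$, respectively. Now apply \eqref{cut}.
\end{proof}

Every rapid mixing theorem for cluster moves thus becomes one for EES. Note that $\log(1/\min\pi_\beta)=O(N)$ at fixed $\beta$, so a polynomial gap of $R_\beta$ gives a polynomial mixing time from every starting point.

\begin{corollary}\label{ising}
Let $w\ge1$. For the Ising model on any graph with $N$ vertices and any $\beta\ge0$,
\[
\Gamma(R_\beta)\ge c\,e^{-\beta(w+1)}N^{-14}
\]
with an absolute constant $c>0$. For the Potts model on square boxes in $\mathbb Z^2$, EES with full memory mixes rapidly for every $q$ and every fixed noncritical $\beta$.
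\end{corollary}

\begin{proof}
For the Ising model on a graph with $m$ edges, $\Gamma(S_\beta)\ge c'N^{-4}m^{-2}$ by \citet{GuoJ} and the comparison of \citet{U1}. On boxes in $\mathbb Z^2$ the gap $\Gamma(S_\beta)$ is at least an inverse polynomial at all noncritical temperatures \citep{U2}. Apply Theorem \ref{main}.
\end{proof}

\begin{remark}
Trivially $\cE_{S_\beta}(\ind_{A_h})\le\pi_\beta(A_h^c)$. Proposition \ref{key} and Lemma \ref{metro} therefore give, with $K=4Ne^\beta(2N)^a$,
\[
\cE_{S_\beta}(\ind_{A_h})\le K\,\cE_{T_\beta}(\ind_{A_h})\le K\,\pi_\beta(h\le H<h+1).
\]
To prove that the Swendsen--Wang dynamics is slow, it is thus enough to find one energy window of length $1$ that is much less likely than both of its sides. No information about clusters is needed.
\end{remark}

\section{The exact rate on the mean-field Potts model}

In this section $J_e=1/N$, and $q\ge3$, $\beta>0$ and $w>0$ are fixed. We write $\lesssim$ for an inequality that holds for large $N$ up to a factor $N^C$, where $C$ depends only on $q,\beta,w$. Put $\varphi(x)=f(\fa(x))$, and let
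\[
b(\beta)=\max_{1/q\le x\le y\le z\le1}\big(\min\{\varphi(x),\varphi(z)\}-\varphi(y)\big)
\]
be the depth of the deepest valley of $\varphi$.

\begin{theorem}\label{meanfield}
On the mean-field Potts model,
\[
\log\frac1{\Gamma(S_\beta)}=N\,b(\beta)+O(\log N),\qquad \log\frac1{\Gamma(R_\beta)}=N\,b(\beta)+O(\log N).
\]
\end{theorem}

The depth $b(\beta)$ is positive exactly when $\varphi$ has two local maxima. This happens for $\beta_s<\beta<q$, where $\beta_s<\beta_c$ is the spinodal point \citep{Cuff}. For $q=3$ and $\beta=\beta_c$ the maxima are at $x=\frac13$ and $x=\frac23$, and the minimum between them is at $x=\frac12$. Hence
\[
b(\beta_c)=\log3-\tfrac{19}{12}\log2.
\]
The theorem supplies the constant that was left open by the bound of \citet{GLP}, and it explains why the intervals of slow mixing of the two algorithms share an endpoint. For the Glauber dynamics, sharp low temperature asymptotics are due to \citet{KL}.

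We need a known property of the entropy, see \citet{HT} and compare \citet[Proposition 1]{GJ}. We include the short proof.

\begin{lemma}\label{axis}
If a probability vector $c$ is not a permutation of some $\fa(x)$, then arbitrarily close to $c$ there are probability vectors with the same norm and larger entropy.
\end{lemma}

\begin{proof}
Such a $c$ has three coordinates $c_1\ge c_2>c_3$. Let $P(t)=\prod_{s=1}^3(t-c_s)$. For small $\vep>0$ the equation $P(t)=\vep$ has three distinct positive roots $t_s$, with the same sum and the same sum of squares as the $c_s$. With $\psi(t)=-t\log t$, the derivative of $\sum_s\psi(t_s)$ in $\vep$ is $\sum_s\psi'(t_s)/P'(t_s)$. This is a second divided difference of $\psi'$, and it is positive because $\psi'''>0$.
\end{proof}

Call $u$ \emph{symmetric} if it is invariant under permutations of the colors. Let
\[
\cD(u)=\sum_\sigma\pi_\beta(\sigma)\sum_{\tau\sim\sigma}(u(\sigma)-u(\tau))^2,
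\]
where $\tau\sim\sigma$ means Hamming distance one. The Gibbs weights of neighbors differ by a factor of at most $e^\beta$, so $\cD(u)\lesssim\cE_{T_\beta}(u)\le\|u\|^2$.

\begin{lemma}\label{poincare}
Every symmetric $u$ satisfies $\Var(u)\lesssim e^{Nb(\beta)}\cD(u)$.
\end{lemma}

\begin{proof}
Let $\bar u$ be the conditional expectation of $u$ given $m_N$. Given $m_N$, the configuration is a uniform rearrangement of a fixed one. Random transpositions have spectral gap $2/N$ \citep{DS}, and a transposition of two spins consists of two single changes. Hence $\|u-\bar u\|^2\lesssim\cD(u)$, and so also $\cD(\bar u)\lesssim\cD(u)$. If two values $c,c'$ of $m_N$ differ by the change of one spin, then
\begin{equation}\label{step}
\pi_\beta(m_N=c)\,(\bar u(c)-\bar u(c'))^2\le\cD(\bar u)\lesssim\cD(u).
\end{equation}

Let $x^*$ maximize $\varphi$, and fix a value $c^*$ of $m_N$ within $O(1/N)$ of $\fa(x^*)$. Take any value $c$ of $m_N$. Its component in the relatively open subset $\{f>f(c)-1/N\}$ of the simplex is path connected and contains a local maximum of $f$. By Lemma \ref{axis}, this maximum is a permutation of some $\fa(x)$. From there we continue along the segment to the same permutation of $\fa(x^*)$. On the whole path $f\ge f(c)-b(\beta)-1/N$.

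Rounding the path and erasing loops, we get a sequence of at most $(N+1)^q$ successively adjacent values of $m_N$. It leads from $c$ to a permutation of $c^*$ and stays within $O(1/N)$ of the path. Over such distances $f$ changes by $O(N^{-1}\log N)$. By \eqref{types}, every $c'$ in the sequence satisfies $\pi_\beta(m_N=c)\lesssim e^{Nb(\beta)}\pi_\beta(m_N=c')$. Since $\bar u$ is symmetric, \eqref{step} and the Cauchy--Schwarz inequality yield
\[
\pi_\beta(m_N=c)\,(\bar u(c)-\bar u(c^*))^2\lesssim e^{Nb(\beta)}\cD(u).
\]
Summing over $c$ bounds $\Var(\bar u)$, and the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{meanfield}]
Write $b=b(\beta)$. For the upper bounds on the gaps it suffices, by Theorem \ref{main}, to show that $\Lambda_\beta\lesssim e^{-Nb}$. We may assume $b>0$. Let $x<y<z$ attain the maximum that defines $b$, and put $h=\frac N2|\fa(y)|^2-\frac12$. Along the segment the norm increases and the entropy decreases. By Lemma \ref{axis}, the largest entropy on $\{|c|\ge|\fa(y)|\}$ is therefore $\eta(\fa(y))$. Thus \eqref{types} gives
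\[
Z_\beta F_\beta(h)\lesssim e^{N\varphi(y)},\qquad e^{N\varphi(x)}\lesssim Z_\beta\pi_\beta(A_h^c),\qquad e^{N\varphi(z)}\lesssim Z_\beta\pi_\beta(A_h).
\]
The ratio in \eqref{Lambda} equals $F_\beta(h)/\pi_\beta(A_h)+F_\beta(h)/\pi_\beta(A_h^c)$, so $\Lambda_\beta\lesssim e^{-Nb}$.

We turn to the lower bound for $S_\beta$. Let $\sigma$ have law $\pi_\beta$, and let $\cP$ be the partition formed by the kept pairs. By \eqref{ES}, $S_\beta$ is positive semidefinite and $\cE_{S_\beta}(u)$ is the expectation of $\Var(u(\sigma)\mid\cP)$. Given $\sigma$, a site $i$ is a block of $\cP$ with probability at least $e^{-\beta}$. On this event $\Var(u(\sigma)\mid\cP)$ is at least the mean variance over the color of $i$ alone. Writing $\sigma^{i,s}$ for $\sigma$ with color $s$ at $i$, we find
\[
\cE_{S_\beta}(u)\ge\frac{e^{-\beta}}{2q}\sum_{\sigma,s}\pi_\beta(\sigma)\big(u(\sigma)-u(\sigma^{i,s})\big)^2 .
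\]
Hence $\cD(u)\lesssim\cE_{S_\beta}(u)$, a comparison of the kind proved in \citet{U2}. The function $S_\beta u$ is always symmetric, and so is every eigenfunction with a nonzero eigenvalue. Lemma \ref{poincare} now gives $e^{-Nb}\lesssim\Gamma(S_\beta)$.

For $R_\beta$, let $u^\circ$ be the average of $u$ over all permutations of the colors. The function $\hat u$ is symmetric, so $\|u-u^\circ\|\le\|u-\hat u\|$. By convexity, $\cD(u^\circ)\le\cD(u)$. Lemmas \ref{jumps} and \ref{poincare} give
\[
\Var(u)=\|u-u^\circ\|^2+\Var(u^\circ)\lesssim\cE_Q(u)+e^{Nb}\cE_{T_\beta}(u)\lesssim e^{Nb}\cE_{R_\beta}(u).\qedhere
\]
\end{proof}

\section{A full memory is hard to simulate}

The chains $S_\beta$, $P_{\rm par}$ and $P_{\rm sim}$ are easy to run. The chain $R_\beta$ needs a sample from an energy band, and for $q\ge3$ this is a strong resource. The Potts partition function is known to be \#BIS-hard to approximate \citep{GoJ}. Fixing the energy leads to NP-hardness, even for bands above the mean energy $\pi_0(H)$ at infinite temperature.

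\begin{theorem}\label{hard}
Fix $q\ge3$, a rational $w\ge1$, and $\beta'\ge0$. Suppose that a randomized polynomial time algorithm, given rational couplings satisfying \eqref{norm} and a configuration $\sigma$ with $H(\sigma)\ge\pi_0(H)$, returns a sample within total variation distance $\frac12$ of $\pi_{\beta'}(\,\cdot\mid B(\sigma))$. Then ${\rm NP}={\rm RP}$.
\end{theorem}

The idea is to couple many copies of the mean-field model weakly. Prescribing the energy forces a given number of them to order, and entropy then prefers ordered copies that are adjacent. \citet{CDKP} used a global constraint in a similar way to prove hardness for the Ising model at fixed magnetization.

\begin{proof}
For a probability vector $c$ put $y=c-\fa_0$ and $I(y)=\log q-\eta(c)$. At $\beta=\beta_c$ we have $f(\fa_0)-f(c)=I(y)-\frac{\beta_c}2|y|^2$. By Section 2 this function is nonnegative. Its zero set $\mathcal Z$ consists of $0$ and the permutations of $\fa_1-\fa_0$, whose common norm we call $\rho$. Its Hessian is the form $\sum_s(1/c_s-\beta_c)\zeta_s^2$ on $\{\sum_s\zeta_s=0\}$. This equals $(q-\beta_c)|\zeta|^2$ at $\fa_0$. At $\fa_1$ it is at least $q(q-\beta_c)\sum_{s\ge2}\zeta_s^2$, because $\zeta_1^2\le(q-1)\sum_{s\ge2}\zeta_s^2$. Hence there is $\kappa>0$ with
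\begin{equation}\label{growth}
I(y)-\frac{\beta_c}2|y|^2\ge\kappa\operatorname{dist}(y,\mathcal Z)^2 .
\end{equation}

Let $G$ be a graph on $r$ vertices that contains a clique of size $j\ge2$. We show how to find one with probability at least $\frac14$. This puts the clique problem in RP, since the output can be checked.

Put $\vep=(Cr)^{-6}$ and $n=q(q-1)\vep^{-3}$, where $C$ is a large integer. The constants in the $O$-terms below do not depend on $C$. Replace each vertex of $G$ by a group of $n$ sites. Let $J_e=1/(2n)$ within a group, $J_e=\vep/(2n)$ between groups that are adjacent in $G$, and $J_e=0$ otherwise. Then \eqref{norm} holds. If $\fa_0+y_v$ is the vector of color frequencies in group $v$, then $H$ equals a known constant plus $\frac n2U$, where
\[
U=\frac12\sum_v|y_v|^2+\vep\sum_{uv\in G}\langle y_u,y_v\rangle .
\]
Give the frequencies $\fa_1$ to the groups of a $j$-clique and $\fa_0$ to all others. Then $U$ and $\sum_vI(y_v)$ take the values
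\[
U_0=\rho^2\Big(\frac j2+\vep\binom j2\Big),\qquad I_0=\frac{\beta_c}2\rho^2j .
\]
Let $B$ be the band that corresponds to $U_0$. On $B$ we have $U\ge U_0-2w/n>r/n\ge\pi_0(U)$. We find an element of $B$ by changing spins one at a time, from a constant configuration to one with all $y_v=0$, since such a path skips no band.

By \eqref{types}, $|B|\ge(n+1)^{-qr}e^{-nI_0}|\Omega|$. At most $(n+1)^{qr}e^{-n(I_0+\vep^2)}|\Omega|$ configurations violate
\begin{equation}\label{typical}
\sum_vI(y_v)\le I_0+\vep^2 .
\end{equation}
Under $\pi_{\beta'}(\,\cdot\mid B)$, the probability that \eqref{typical} fails is therefore at most $e^{\beta'w}(n+1)^{2qr}e^{-n\vep^2}\le\frac14$. So with probability at least $\frac14$ the algorithm returns an element of $B$ that satisfies \eqref{typical}.

For such a configuration let $z_v$ be a point of $\mathcal Z$ nearest to $y_v$, and let $L=\{v:z_v\ne0\}$. From \eqref{growth}, \eqref{typical} and $U\ge U_0-2w/n$ we get
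\begin{equation}\label{rigid}
0\le\kappa\sum_v|y_v-z_v|^2\le\beta_c\,\vep\Big(\sum_{uv\in G}\langle y_u,y_v\rangle-\rho^2\binom j2\Big)+O(\vep^2).
\end{equation}
In particular $|y_v-z_v|=O(r\sqrt\vep)$ for all $v$. Using \eqref{growth} and \eqref{typical} once more,
\[
I_0+\vep^2\ge\frac{\beta_c}2\sum_v|y_v|^2\ge\frac{\beta_c}2\rho^2|L|-O(r^2\sqrt\vep),
\]
so that $|L|\le j$ for large $C$. If $L$ spans $e(L)$ edges of $G$, then \eqref{rigid} also gives
\[
\rho^2\binom j2\le\sum_{uv\in G}\langle y_u,y_v\rangle+O(\vep)\le\rho^2e(L)+O(r^3\sqrt\vep).
\]
Since $r^3\sqrt\vep=C^{-3}$, we conclude that $e(L)\ge\binom j2$. Thus $L$ is a $j$-clique.
\end{proof}

\begin{remark}
All our results concern a full memory. Corollary \ref{ising} says nothing about the time the adaptive algorithm needs to build an adequate memory. On general graphs our lower bound on $\Gamma(R_\beta)$ also requires $w\ge1$, that is, bands which a single spin change cannot skip. For the mean-field model, Theorem \ref{meanfield} covers every constant width, including those of \citet{EL}. We have not tried to optimize the exponent $a$.
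\end{remark}

\end{document}
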